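\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Convergence Proof for the Conditional\\
Pseudo-Reversible Normalizing Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Yang, Wang, Fan, Lu, Cao and Zhang that
conditional pseudo-reversible normalizing flows approximate a conditional density in
Kullback--Leibler divergence. The existing proof passes through the density induced by
the encoder, tail estimates for the continuous loss, a Monte Carlo error bound and a
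stability theorem. We replace this chain by one pointwise inequality for the decoder,
which contains a free latent point. Two choices of that point and Fatou's lemma give the
convergence, under fewer assumptions. A third choice shows that a small training loss
forces a small divergence. As a complement, we show that for softplus-type activations
and a triangular transport map, no assumption on the networks is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Propagating uncertainty through a noisy physical model requires many samples of the
output for a given input. When the model is expensive, these samples are drawn from a
generative surrogate, and one wants a guarantee that the surrogate can reproduce the true
conditional distribution. Normalizing flows \cite{papamakarios} are a common choice.
Their approximation properties have been studied through stability estimates for
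transport maps \cite{baptista} and, in the conditional case, for exactly invertible
architectures \cite{geshkovski,violante}.

A pseudo-reversible normalizing flow (PR-NF) gives up exact invertibility. Its encoder
and decoder are separate networks, coupled only by a penalty in the loss. Free-form flows
\cite{draxler} follow the same principle. Yang et al.\ \cite{source} proved that the
conditional PR-NF converges in Kullback--Leibler (KL) divergence; this is their
Theorem~4.8. Their argument, the only one known to us, has three stages. First, the
continuous losses are shown to approach their optimal values. This stage is imported from
\cite[Theorems 4.6 and 4.7]{companion}, and involves invertibility of the networks,
perturbation of determinants, a splitting of the domain into three regions and Gaussian
tail integrals. Second, variance estimates compare the continuous and discrete losses.
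Third, \cite[Theorem 4.9]{companion} converts the continuous losses into a bound on the
divergence.

In this work, we estimate the density of the decoder directly. Lemma~\ref{lem:key} bounds
it from below in terms of an arbitrary latent point. The origin gives an integrable
majorant, and the exact latent point gives the correct limit. The training loss involves
only finitely many points, so it needs no tail estimate. Apart from calculus and measure
theory, we use only the universal approximation theorem on compact sets, from which the
earlier proof also starts. We do not need the bound on the encoder's density ratio
\cite[Assumption 4.2]{source}, the Lipschitz condition on the loss integrands
\cite[Theorem 4.6]{source}, or invertibility of either network.

Two ingredients are borrowed. The mean value theorem is applied to a log-density with
linearly growing gradient in \cite[Theorem 4.9]{companion}, and earlier by Polyanskiy and
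Wu \cite{pw}. Passing from maps to densities under an integrable majorant is a standard
device; see \cite{violante} for coupling flows. The simplification comes from leaving the
latent point free instead of tying it to the encoder.

Sections~\ref{sec:problem} and \ref{sec:model} fix the problem and the model.
Section~\ref{sec:analysis} contains the convergence analysis, and the proof of the main
theorem is complete at the end of Section~\ref{sec:main}. Section~\ref{sec:examples},
which that proof does not use, treats specific activation functions.
Section~\ref{sec:conclusion} concludes.

\section{Problem setting}\label{sec:problem}

As in \cite{source}, the input $X$ is uniform on a bounded domain $\D\subset\R^d$, and
the output $Y\in\R^s$ is a function $f(X)$ plus noise that may depend on $X$. We write
$W=(X,Y)$ and $w=(x,y)$, and abbreviate the conditional density $p(y|x)$ to $p(w)$. Let
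$Z$ be standard normal in $\R^s$ and independent of $X$, with density $\varphi$. The
training set consists of $N$ independent copies $W^{(1)},\dots,W^{(N)}$ of $W$. We put
\[
 PF=\frac1{|\D|}\int_{\D\times\R^s}F(w)\,p(w)\,dw,\qquad
 P_NF=\frac1N\sum_{i=1}^N F(W^{(i)}),\qquad H=-P\log p .
\]
Thus $H$ is the conditional entropy of $Y$ given $X$. For a map
$F:\R^d\times\R^s\to\R^s$, we denote by $J_F$ the $s\times s$ Jacobian matrix in the
second argument. Convergence in $C^1_{\rm loc}$ means uniform convergence of the maps and
their first derivatives on compact sets. Constants $C$ may change from line to line, but
never depend on $w$ or on the index $n$ of a sequence.

\section{The conditional PR-NF model}\label{sec:model}

\subsection{The architecture}

Fix an activation function $\sigma\in C^1(\R)$ that is not a polynomial. A
\emph{network} has a single hidden layer, that is, it is a finite sum
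$w\mapsto c_0+\sum_j c_j\,\sigma(a_j\cdot w+b_j)$. The model consists of two networks
$h,g:\R^{d+s}\to\R^s$, which define the encoder $(x,y)\mapsto(x,h(x,y))$ and the decoder
$(x,z)\mapsto(x,g(x,z))$. They are called $h_2$ and $g_2$ in \cite{source}; we omit the
identity component of every map.

The surrogate output is $\widehat Y=g(X,Z)$, and $q(w)=q(y|x)$ denotes its conditional
density. The error of interest is
\begin{equation}\label{eq:K}
 \K(g)=\int_{\D}D_{\rm KL}\big(p_{Y|X}\,\|\,p_{\widehat Y|X}\big)\,dx
      =|\D|\,P\log\frac pq\ \ge 0 .
\end{equation}

\subsection{The loss function}

Training minimizes $\cL_1+\lambda\cL_2$ for some $\lambda>0$, where $\cL_i=P_N\ell_i$ and
\begin{align*}
 \ell_1(w)&=-\log\varphi(h(w))-\log|\det J_h(w)|,\\
 \ell_2(w)&=\|g(x,h(w))-y\|^2+\big|\det J_g(x,h(w))\det J_h(w)-1\big| .
\end{align*}
An exact model has $\ell_1=-\log p$ and $\ell_2=0$, so the target values of the two
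losses are $H$ and $0$.

\section{Convergence analysis}\label{sec:analysis}

We first state the assumptions and prove the pointwise bound in Lemma~\ref{lem:key}. The
main result is Theorem~\ref{thm:main}. Theorem~\ref{thm:trained} then bounds the error of
an arbitrary pair of networks by its training loss.

\subsection{A pointwise bound for the generated density}

We keep two of the assumptions of \cite{source}. The first is the part of its
Assumption~4.1 that concerns the exact transport map, which the encoder approximates.

\begin{assum}\label{ass:target}
There is a $C^1$ diffeomorphism $(x,y)\mapsto(x,k(x,y))$ of $\R^{d+s}$ such that
\begin{equation}\label{eq:p}
 p(w)=\varphi(k(w))\,|\det J_k(w)|\quad\text{on }\D\times\R^s .
\end{equation}
The first partial derivatives of $k$ are bounded by $A_1$, and $|\det J_k|>A_2>0$.
\end{assum}

Denote the inverse by $(x,z)\mapsto(x,T(x,z))$. By Cramer's rule $T$ is Lipschitz, so
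$W$, which has the law of $(X,T(X,Z))$, has moments of all orders. Eq.~\eqref{eq:p} gives
$|\log p(w)|\le C(1+\|w\|^2)$. In particular, $H$ and $V={\rm Var}(\log p(W))$ are
finite.

The universal approximation theorem \cite[Theorem 4.1]{pinkus} states that, for
nonpolynomial $\sigma\in C^1(\R)$, every $C^1$ function on a Euclidean space is a
$C^1_{\rm loc}$ limit of networks. Applied to each component, it provides networks with
\begin{equation}\label{eq:approx}
 h_n\to k,\qquad g_n\to T\qquad\text{in }C^1_{\rm loc}(\R^{d+s}).
\end{equation}
Any such sequences may be used below. The second assumption is
\cite[Assumption 4.7]{source}.

\begin{assum}\label{ass:decoder}
There is a constant $A$ such that each decoder under consideration generates a
differentiable density $q$ with $\|\nabla q(w)\|\le A(1+\|w\|)\,q(w)$ on $\D\times\R^s$.
\end{assum}

In \cite{source}, too, this condition is imposed on the approximating decoders with a
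single constant: the proof there fixes the loss tolerance in terms of $A$ before choosing
the networks. By Gr\"onwall's inequality, the density $q(x,\cdot)$ cannot vanish at one
point without vanishing everywhere. Hence $q>0$ and
$\|\nabla\log q(w)\|\le A(1+\|w\|)$.

\begin{lemma}\label{lem:key}
Let $g$ satisfy Assumption~\ref{ass:decoder}. For all $w=(x,y)\in\D\times\R^s$ and all
$z\in\R^s$,
\begin{equation}\label{eq:key}
 -\log q(w)\le-\log\varphi(z)+\log|\det J_g(x,z)|+A(1+\|w\|+r)\,r,
 \qquad r=\|g(x,z)-y\| .
\end{equation}
\end{lemma}

\begin{proof}
Put $G=g(x,\cdot)$ and let $B$ be a closed ball centered at $z$. Since $Z\in B$ implies
$G(Z)\in G(B)$,
\[
 \int_B\varphi(\zeta)\,d\zeta\le\int_{G(B)}q(x,y')\,dy'
 \le\int_B q(x,G(\zeta))\,|\det J_g(x,\zeta)|\,d\zeta .
\]
The second step is the change of variables inequality, which holds for every $C^1$ map,
injective or not \cite[Section 3.3]{eg}. Dividing by $|B|$ and shrinking $B$ gives
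$\varphi(z)\le q(x,G(z))\,|\det J_g(x,z)|$. The segment from $w$ to $(x,G(z))$ has
length $r$, so the mean value theorem gives
$\log q(x,G(z))-\log q(w)\le A(1+\|w\|+r)\,r$. The two inequalities combine to
Eq.~\eqref{eq:key}.
\end{proof}

\subsection{Convergence in KL divergence}\label{sec:main}

\begin{theorem}[{cf.\ \cite[Theorem 4.8]{source}}]\label{thm:main}
Let Assumption~\ref{ass:target} hold, and let the decoders in Eq.~\eqref{eq:approx}
satisfy Assumption~\ref{ass:decoder}. Then $\K(g_n)\to0$. Consequently, for every
$\varepsilon>0$ there are single-hidden-layer networks $h$ and $g$ with
\begin{equation}\label{eq:main}
 \E\left(\int_{\D}D_{\rm KL}\big(p_{Y|X}\,\|\,p_{\widehat Y|X}\big)\,dx\right)<\varepsilon .
\end{equation}
If $N>4V/\varepsilon^2$, they can be selected from the training set so that also
$\E|\cL_1-H|<\varepsilon$ and $\cL_2<\varepsilon$.
\end{theorem}

\begin{proof}
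Let $q_n$ be the density generated by $g_n$. We apply Lemma~\ref{lem:key} twice.

First take $z=0$. By Eq.~\eqref{eq:approx}, $g_n(x,0)$ and $J_{g_n}(x,0)$ are bounded
uniformly in $n$ and $x\in\overline\D$. Hence $r\le C+\|w\|$, and
\[
 \log\frac{p(w)}{q_n(w)}\le C(1+\|w\|^2),
\]
where the right side is $P$-integrable.

Next fix $w$ and take $z=k(w)$. Then $g_n(x,z)\to T(x,z)=y$, so $r\to0$, and
$J_{g_n}(x,z)\to J_k(w)^{-1}$. By Eq.~\eqref{eq:p}, the right side of Eq.~\eqref{eq:key}
tends to $-\log p(w)$. Hence
\[
 \limsup_{n\to\infty}\ \log\frac{p(w)}{q_n(w)}\le0 .
\]
Fatou's lemma now gives $\limsup_n P\log(p/q_n)\le0$, so $\K(g_n)\to0$ by
Eq.~\eqref{eq:K}. Choose $n_0$ with $\K(g_n)<\varepsilon$ for all $n\ge n_0$. Then
$(h_n,g_n)$ satisfies Eq.~\eqref{eq:main} for any index $n\ge n_0$, deterministic or
random.

For the last claim, Eq.~\eqref{eq:approx} shows that the integrands of $(h_n,g_n)$
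satisfy $\ell_1\to-\log p$ and $\ell_2\to0$ at every point, in particular at the $N$
training points. Select the first $n\ge n_0$ for which
$|\cL_1+P_N\log p|<\varepsilon/2$ and $\cL_2<\varepsilon$. Since
$\E|P_N\log p+H|\le\sqrt{V/N}<\varepsilon/2$, we get $\E|\cL_1-H|<\varepsilon$.
\end{proof}

\subsection{Error bound in terms of the training loss}

The proof in \cite{source} also establishes that small losses imply a small divergence.
This follows from Lemma~\ref{lem:key} with a third choice of $z$. Part (a) below is the
case of fixed networks, to which the variance calculation in \cite{source} applies.
Part (b) extends it to networks that depend on the samples.

\begin{theorem}\label{thm:trained}
Let Assumption~\ref{ass:target} hold, and put $M^2=\E(1+\|W\|)^2$. Let $(h,g)$ be any
pair of networks that satisfies Assumption~\ref{ass:decoder} and has integrable losses.
Then
\begin{equation}\label{eq:trained}
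 \frac{\E\,\K(g)}{|\D|}\le(\E\cL_1-H)+(1+A)\,\E\cL_2+AM\sqrt{\E\cL_2}+A\delta_N
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] the pair is fixed, and $\delta_N=0$;
\item[(b)] the pair depends measurably on the training set, $\D$ is convex, and
$\delta_N\to0$ is a sequence determined by the law of $W$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $z=h(w)$ in Eq.~\eqref{eq:key}, and apply $\log|t|\le|t-1|$ to
$t=\det J_g(x,z)\det J_h(w)$. This gives
\begin{equation}\label{eq:pointloss}
 -\log q\le\ell_1+(1+A)\,\ell_2+A(1+\|w\|)\sqrt{\ell_2}.
\end{equation}
Since $P(-\log q)=H+\K(g)/|\D|$, part (a) follows by applying $P$ and the
Cauchy--Schwarz inequality.

For part (b), apply $P_N$ to Eq.~\eqref{eq:pointloss} and take expectations. We obtain
Eq.~\eqref{eq:trained} with $\delta_N=\E\sup_F|PF-P_NF|$. The supremum runs over the
functions with $\|\nabla F\|\le1+\|w\|$, which we may normalize to vanish at a fixed
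point $w_0$. By convexity of $\D$, they satisfy
\[
 |F(w)-F(w')|\le c(w,w'):=(1+\|w\|+\|w-w'\|)\,\|w-w'\| .
\]
Let $\eta>0$. As $W$ is square integrable, there is a measurable map $\pi$ with finitely
many values $w_j\in\D\times\R^s$ such that $\E\,c(W,\pi(W))<\eta$. Replacing $F$ by
$F\circ\pi$ gives
\[
 \delta_N\le2\eta+\sum_j c(w_j,w_0)\,\E\big|(P-P_N)\mathbf 1_{\{\pi=w_j\}}\big|
 \le2\eta+\frac1{\sqrt N}\sum_j c(w_j,w_0).
\]
Therefore $\delta_N\to0$.
\end{proof}

\section{Examples of activation functions}\label{sec:examples}

\subsection{The role of the assumption on the decoder}

Assumption~\ref{ass:decoder} cannot be dropped for general $\sigma$. If $\sigma$ is
bounded, as $\tanh$ is, then $\widehat Y$ is bounded while $p>0$ everywhere. In that case
$\K(g)=\infty$ for every network, and no decoder satisfies the assumption.

The assumption can be met with the softplus function $\sigma(t)=\log(1+e^t)$, for which
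$\sigma(t)-\sigma(-t)=t$. For instance, with standard normal noise, take
$g_n(x,z)=f_n(x)+z$, where $f_n\to f$ in $C^1_{\rm loc}$. Then
$q_n(w)=\varphi(y-f_n(x))$ satisfies it with one constant $A$.

\subsection{Convergence without assumptions on the networks}

Suppose now that
\begin{equation}\label{eq:sigma}
 \sigma\in C^1(\R),\qquad \sigma'(-\infty)=0,\qquad \sigma'(+\infty)=1 .
\end{equation}
This includes softplus, ELU, GELU and SiLU. For these activations the integrable majorant
can be built into the approximation. The next lemma is related to approximation under a
Lipschitz constraint \cite{eckstein} and to uniform approximation on the whole space
\cite{vannuland}. The use of trigonometric polynomials and step functions in Steps 2
and 4 is classical; see the survey \cite{pinkus}.

\begin{lemma}\label{lem:global}
Let Eq.~\eqref{eq:sigma} hold, and let the gradient of $F\in C^1(\R^m)$ take values in a
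compact convex set $S$. Then there are networks $F_n\to F$ in $C^1_{\rm loc}$ with
$\sup_{\R^m}{\rm dist}(\nabla F_n,S)\to0$.
\end{lemma}

\begin{proof}
Fix a closed ball $B$. Write $F(w)=F(0)+v\cdot w+u(w)$ with $v=\nabla F(0)$, so that
$|u(w)|\le C\|w\|$. We turn $F$ into a network in four steps. In each step, both the
change in $C^1(B)$ and the increase of $\sup{\rm dist}(\nabla F,S)$ can be made
arbitrarily small.

\emph{Step 1.} Replace $u$ by $\chi u$, where $\chi(w)=\theta(L^{-1}\log\|w\|)$ and
$\theta:\R\to[0,1]$ is smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.
For large $L$ nothing changes on $B$. The new gradient is the sum of
$(1-\chi)v+\chi\nabla F\in S$ and $u\nabla\chi=O(1/L)$.

\emph{Step 2.} Now $u$ has compact support. Extend it periodically from a cube whose
interior contains $B$ and this support. By Fej\'er's theorem, the extension and its
gradient are uniformly approximated by a trigonometric polynomial and its gradient. So we
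may take $u(w)=\sum_jc_j\cos(\xi_j\cdot w+b_j)$.

\emph{Step 3.} Replace $u$ by $\tau^{-1}\int_1^{1+\tau}t^{-1}u(tw)\,dt$ with $\tau>0$
small. The new gradient is an average of old gradients, so its largest distance from the
convex set $S$ does not increase. The new $u$ has the form $\sum_j\psi_j(\xi_j\cdot w)$,
where
\[
 \psi_j'(r)=-\frac{c_j}{\tau}\int_1^{1+\tau}\sin(tr+b_j)\,dt\to0
 \quad\text{as }|r|\to\infty .
\]

\emph{Step 4.} Now $F$ is a finite sum of terms $\psi(\xi\cdot w)$, the affine term
included, in which $\psi'$ is continuous with finite limits at $\pm\infty$. It suffices
to approximate each $\psi'$ uniformly on $\R$ by the derivative of a network, and to
match the values at $0$. After adding a multiple of $\sigma(-r)$ to $\psi$, we may assume
$\psi'(-\infty)=0$. For any $\eta>0$, the function $\psi'$ is then within $\eta$ of a
finite sum $\sum_ia_i\mathbf 1_{\{r>r_i\}}$ with distinct $r_i$ and $|a_i|\le\eta$.
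Replace each indicator by $\sigma'(R(r-r_i))$. At any $r$, the term with the nearest
$r_i$ changes by at most $\eta(1+\sup|\sigma'|)$. The change in the other terms tends to
zero uniformly in $r$ as $R\to\infty$.
\end{proof}

The transport map in \cite{source} is taken from \cite{papamakarios}, where it is built
from conditional distribution functions. That map is \emph{triangular}: its $i$th
component $k_i$ depends only on $(x,y_1,\dots,y_i)$ and increases in $y_i$.

\begin{theorem}\label{thm:free}
Let Eq.~\eqref{eq:sigma} hold, and let Assumption~\ref{ass:target} hold with $k$
triangular. Then there are networks $h_n,g_n$, each a diffeomorphism in its second
argument, for which $P\ell_1\to H$, $P\ell_2\to0$ and $\K(g_n)\to0$.
\end{theorem}

\begin{proof}
Both $k$ and $T$ are triangular with bounded derivatives, and their diagonal derivatives
are at least $c=\min\{A_2A_1^{1-s},A_1^{-1}\}$. Apply Lemma~\ref{lem:global} to the
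$i$th component of each, as a function of its $d+i$ variables, with
$S=\{v:\|v\|\le C,\ v_{d+i}\ge c\}$. After discarding finitely many terms, we obtain
triangular networks satisfying Eq.~\eqref{eq:approx}, with uniformly bounded derivatives
and with diagonal derivatives at least $c/2$.

Solving for one coordinate at a time shows that $h_n(x,\cdot)$ and $g_n(x,\cdot)$ are
diffeomorphisms. Their Jacobian determinants lie in $[1/C,C]$, and their inverses are
uniformly Lipschitz. The solution $z_n$ of $g_n(x,z_n)=y$ therefore satisfies
\[
 \|z_n-k(w)\|\le C\,\|y-g_n(x,k(w))\| .
\]
The right side tends to zero and is at most $C(1+\|w\|)$. Since
$q_n(w)=\varphi(z_n)/\det J_{g_n}(x,z_n)$, the functions $-\log q_n$, $\ell_1$ and
$\ell_2$ converge pointwise to $-\log p$, $-\log p$ and $0$. All three are bounded in
absolute value by $C(1+\|w\|^2)$, so dominated convergence applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

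The convergence theory of the conditional PR-NF reduces to Eq.~\eqref{eq:key}. Evaluated
at $z=0$ and $z=k(w)$, it proves the main theorem of \cite{source}. Evaluated at
$z=h(w)$, it bounds the divergence by the training loss. For softplus-type activations
and a triangular transport map, the assumption on the decoder can also be removed from
the existence statement. Like the original theorem, these results give no rate in the
number of neurons, and they do not assert that a particular optimizer attains a small
loss.

\end{document}
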